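\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\EF}{E(f_{NOD})}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\pf}[1]{\vspace{3mm}\noindent\textbf{#1}.\ }

\begin{document}

\title{\Large\bf Non-Orthogonality of Mixed-Level\\ Column Augmented Uniform Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\emph{Abstract}:
A column augmented design that attains the known lower bound for the wrap-around $L_2$-discrepancy (WD) is also optimal under the non-orthogonality criterion $\EF$. We ask whether the two criteria still agree when the bound is not attained, and find two ways in which they separate. First, fix the run sizes, with at least four follow-up runs, and let both the two-level and the three-level factors be sufficiently numerous. Then, for any U-type initial design, no design is optimal for both criteria unless its follow-up runs are equidistant in each kind of factor separately. For four follow-up runs and initial designs with paired two-level columns, an infinite family of uniform designs is determined exactly by the continued fraction of $\ln(6/5)/\ln(27/23)$. Second, we give uniform initial designs for which a follow-up of twice their size can make $\EF$ zero, or at most 2 with one new factor, while every uniform choice has $\EF\sim N/24$ for $N$ runs in total. Without an initial design, for $m=2^j-1$ large and $N/m$ bounded away from the ends of $(1,2)$, every two-level uniform design has $\EF$ of order at least $N$.

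\section{Introduction}

In a follow-up experiment one often wishes to vary factors that were held fixed in the first stage. Yang, Zhou and Zhang \cite{YZZ} modelled this by column augmented designs and chose the follow-up runs to minimize WD. They derived lower bounds for WD and proved that a design attaining such a bound also minimizes the criterion $\EF$ of Fang, Lin and Liu \cite{FLL}. Their abstract states the conclusion for column augmented uniform designs in general. The proof, however, needs the bound to be attained, and for mixed levels this imposes divisibility conditions that most parameter values violate. This paper studies what uniform designs look like in the remaining cases.

There are good reasons to expect the criteria to agree. Fang et al.\ \cite{FLWZ} found by computer search that many small uniform designs are orthogonal, and conjectured a general connection. Fang and Mukerjee \cite{FM} expressed the centered discrepancy of a regular two-level design through its wordlength pattern. Zhang et al.\ \cite{ZFLS} showed by majorization that a symmetric U-type design whose Hamming distances differ by at most one is optimal for many criteria at once. Cohn and Zhao \cite{CZ} obtained further such designs by linear programming. The exceptions known to us, such as those in \cite{MFL} and \cite{TXL}, concern the centered discrepancy with three or more levels, where the numerical values of the levels matter. That effect is absent for WD with two or three levels.

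We show that agreement fails for two other reasons.
\begin{enumerate}
\item \emph{Arithmetic.} WD weights the two kinds of coincidences by $\ln(6/5)$ and $\ln(27/23)$, whose ratio is irrational. A uniform design can reduce a small unavoidable imbalance by creating two large imbalances that nearly cancel. For fixed run sizes and many factors of both kinds, this makes the equidistance condition of \cite{YZZ} on the follow-up runs \emph{necessary} for simultaneous optimality (Theorem \ref{t1}). It can force all the old factors to be completely aliased in the follow-up runs (Theorem \ref{t2}).
\item \emph{Geometry.} With more runs than factors, the runs are linearly dependent. WD favours concentrating the dependences in mirror-image pairs of runs, whereas orthogonality requires them to be spread evenly. For a family of initial designs we determine the resulting $\EF$ asymptotically (Theorem \ref{t3}). For $2^j-1$ two-level factors, the same effect excludes orthogonal arrays over almost the whole range between the saturated array and its foldover (Theorem \ref{t4}).
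\end{enumerate}

The first part uses Baker's theorem on linear forms in logarithms \cite{Baker}. The interpolation bound in the second part is of the linear programming type used in \cite{CZ}. Its geometry has a spherical analogue: configurations of between $d+2$ and $2d$ unit vectors in $\mathbb R^d$ that split into orthogonal simplices appear in \cite{Kup} and \cite{Alc}. Those results do not apply to sign vectors.

Section 2 treats WD for designs with many factors. Section 3 studies $\EF$ when an orthogonal array is available. Section 4 gives examples and Section 5 concludes. The proofs are in Appendix A.

\section{WD criterion for column augmented designs}

\subsection{Expressions of the two criteria}

Let $\cU(n;2^{m_1}3^{m_2})$ be the set of U-type designs, in which every column takes its levels equally often. Let $n_1\ge4$ be even, and a multiple of 6 if $m_2>0$.

\begin{definition}
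Given $d_0\in\cU(n;2^{m_1}3^{m_2})$, let $\cC=\cC(d_0;n_1,r)$ consist of the designs
\[
D=\begin{pmatrix}d_0&0_{n\times r}\\ d_1&d_2\end{pmatrix},\qquad d_1\in\cU(n_1;2^{m_1}3^{m_2}),
\]
where each of the $r$ new three-level factors takes the levels 1 and 2 equally often in $d_2$. A design is \emph{uniform}, or \emph{$\EF$-optimal}, if it minimizes WD, or $\EF$, over $\cC$.
\end{definition}

This is the class for which the bounds of \cite{YZZ} are derived, except that we do not require $n_1\le n$. We also allow $n=r=0$, in which case $\cC=\cU(n_1;2^{m_1}3^{m_2})$. Put $N=n+n_1$, $k=m_1+m_2+r$ and
\[
a=\ln(6/5),\qquad b=\ln(27/23).
\]
Let $F_{ij}$ and $G_{ij}$ count the two-level and the three-level factors in which runs $i$ and $j$ coincide. The squared discrepancy is
\begin{equation}\label{wd}
\mathrm{WD}(D)=-\Big(\frac43\Big)^k+\frac1{N^2}\Big(\frac54\Big)^{m_1}\Big(\frac{23}{18}\Big)^{m_2+r}\sum_{i,j}e^{aF_{ij}+bG_{ij}}.
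\end{equation}
For two columns, $f_{NOD}$ is the sum of the squared deviations of their two-way frequencies from the average frequency, and $\EF$ is its mean over all pairs of columns. Counting coincidences shows that, on $\cC$,
\begin{equation}\label{ef}
\EF=\frac1{k(k-1)}\sum_{i\ne j}(F_{ij}+G_{ij})^2+\text{constant}.
\end{equation}

A \emph{follow-up pair} is an ordered pair of distinct follow-up runs. A \emph{cross pair} consists of an initial run and a follow-up run. The means of $F$ and $G$ over either kind of pair are constant on $\cC$. Let $X,Y$ be the matrices of deviations of $F,G$ from their means over follow-up pairs, with zero diagonal. Let $X',Y'$ be the corresponding matrices for cross pairs. Write $\langle\cdot\rangle$ for the average over the relevant pairs and $\|\cdot\|$ for the Frobenius norm. Equations (\ref{wd}) and (\ref{ef}) give the following form of the expressions in \cite{YZZ}.

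\begin{proposition}
On $\cC$, WD and $\EF$ are increasing affine functions of, respectively,
\[
W=T_1\langle e^{aX+bY}\rangle+2T_2\langle e^{aX'+bY'}\rangle,\qquad Q=\|X+Y\|^2+2\|X'+Y'\|^2 .
\]
Here $T_1,T_2$ are positive constants, and the cross terms are absent if $n=0$.
\end{proposition}

The bound in Theorem 1 of \cite{YZZ} is $W\ge T_1+2T_2$. Since $a/b$ is irrational, it is attained exactly when $X,Y,X',Y'$ all vanish, and then $Q=0$.

\subsection{Uniform designs with many factors of both kinds}

The numbers $6/5$ and $27/23$ are multiplicatively independent. By Baker's theorem \cite[Theorem 3.1]{Baker}, there are absolute constants $c_0>0$ and $\nu\ge1$ with
\begin{equation}\label{baker}
|xa+yb|\ge c_0\max(|x|,|y|)^{-\nu}\qquad\text{for all integers }(x,y)\ne(0,0).
\end{equation}

\begin{theorem}\label{t1}
Fix $n$ and $n_1$, and put $M=\min(m_1,m_2+r)$. There are positive constants $c,C,M_0$, depending only on $n$ and $n_1$, such that the following hold for $M\ge M_0$ and every initial design $d_0$.

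(1) Every $\EF$-optimal design has $\|X+Y\|\le C$.

(2) If $m_2=0$ or $n=0$, every uniform design has $\|aX+bY\|\le CM^{-1/\nu}$. Moreover, either $X=Y=0$ or $\|X+Y\|\ge cM^{1/\nu^2}$.

(3) A design that is both uniform and $\EF$-optimal has $X=Y=0$. In particular, if $n_1-1$ does not divide $m_1$, no uniform design is $\EF$-optimal.
\end{theorem}

Under the hypothesis of part (2), the term $T_1$ of the lower bound is attained up to a factor $1+O(M^{-2/\nu})$, with no divisibility condition. This cannot happen for a single kind of factor, where a nonzero deviation is bounded away from zero. The price is that $X$ and $Y$, unless they vanish, grow like a power of $M$.

For $n=0$, part (3) is a complete converse. With many factors of both kinds, the two criteria have a common minimizer in $\cU(n_1;2^{m_1}3^{m_2})$ if and only if the lower bound is attained.

\subsection{Uniform designs with four follow-up runs}

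When $n_1=4$, every follow-up column splits the four runs into two pairs in one of three ways. Let $u_\tau$ and $v_\tau$ be the numbers of old and new columns that induce split $\tau=1,2,3$. Call a two-level design \emph{paired} if its columns can be arranged in identical pairs, with at most one column left over.

\begin{theorem}\label{t2}
Let $p/q$, with $q\ge7$, be a convergent of
\[
a/b=[1;7,3,2,1,1,2,\ldots].
\]
Let $d_0\in\cU(n;2^q)$ be paired, $n_1=4$ and $r=2p$. Then, up to the numbering of the splits, every uniform design has
\[
u=(q,0,0),\qquad v=(0,p,p).
\]
For $q\ge22$, no such design is $\EF$-optimal.
\end{theorem}

Thus, for infinitely many sizes, uniformity forces all the old factors to be completely aliased in the follow-up runs.

\section{$\EF$ criterion when an orthogonal array is available}

The designs above are heavily supersaturated, so none of them can be orthogonal. We now turn to sizes at which orthogonality is possible. Two-level factors are coded by $\pm1$, and their number is written $m$. Orthogonal arrays have strength two.

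Let $n$ be the order of a Hadamard matrix, $n\ge4$. Normalize its first column to ones and delete that column to obtain $S$. For a balanced column $c$, put
\begin{equation}\label{d0}
d_0=(S\ \ S\ \ c)\in\cU(n;2^m),\qquad m=2n-1 .
\end{equation}
The Hamming distances of $d_0$ differ by at most one, so $d_0$ is a uniform design by convexity.

\begin{theorem}\label{t3}
Let $d_0$ be given by (\ref{d0}), and let $n_1=2n$, $N=3n$ and $r\in\{0,1\}$.

(1) As $n\to\infty$, every uniform design in $\cC(d_0;2n,r)$ has
\[
\EF=(1+o(1))\,\frac N{24}.
\]
It contains $(1-o(1))n$ disjoint pairs of runs that differ in all but $o(m)$ of the old factors.

(2) If $n=4v$, where $v\ge2$ is the order of a Hadamard matrix, then $S$ and $c$ can be chosen so that the minimum of $\EF$ over $\cC(d_0;2n,r)$ is $0$ for $r=0$ and at most $2$ for $r=1$.
\end{theorem}

A random two-level U-type design has expected $\EF$ about $N/4$. The uniform designs in Theorem \ref{t3} therefore keep one sixth of the non-orthogonality of a random design, although it could be removed almost entirely.

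The phenomenon is not caused by fixing the initial runs. For $m=2^j-1$, the saturated array with $m+1$ runs and its foldover with $2m+2$ runs are uniform \cite{CZ}. Between these sizes the situation is reversed.

\begin{theorem}\label{t4}
Let $h=2^j$ and $m=h-1$.

(1) If $h\ge256$ and $h+32\le N\le 2h-8\sqrt h$, no orthogonal array is uniform in $\cU(N;2^m)$.

(2) For every $\varepsilon\in(0,1/2)$ there is $c_\varepsilon>0$ with the following property. If $m$ is large, $N$ is even and $(1+\varepsilon)m\le N\le(2-\varepsilon)m$, then every uniform design in $\cU(N;2^m)$ has $\EF\ge c_\varepsilon N$.
\end{theorem}

Orthogonal arrays of these sizes exist whenever $N$ is the order of a Hadamard matrix, for instance when $N-1$ is a prime congruent to 3 modulo 4.

\begin{remark}
The proof of Theorem \ref{t4}(2) uses only $a>0$. It therefore also applies to the centered $L_2$-discrepancy of two-level designs, for which $6/5$ is replaced by $5/4$.
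\end{remark}

\section{Illustrative examples}

\begin{example}\rm
The first cases of Theorem \ref{t2} are as follows.
\begin{center}
\begin{tabular}{c|ccccc}\hline
old factors $q$&7&22&51&73&124\\
new factors $2p$&16&50&116&166&282\\
$qa-pb$&$-0.00649$&$0.00251$&$-0.00147$&$0.00103$&$-0.00044$\\ \hline
\end{tabular}
\end{center}
Let $d_0$ consist of two copies, side by side, of the 12-run Plackett--Burman design. It is equidistant, hence uniform. Take $n_1=4$ and $r=50$. The uniform designs have $u=(22,0,0)$, $v=(0,25,25)$ and $\langle e^{aX+bY}\rangle-1\approx7.0\times10^{-7}$.

The $\EF$-optimal designs have $Q=0$. This requires $u_\tau+v_\tau=24$ and opposite follow-up signs on the two copies of each column, so every $u_\tau$ is even. Under WD the best of them has $u=(8,8,6)$ and $v=(16,16,18)$. Its excess is $2.1\times10^{-4}$, about 300 times larger.
\end{example}

\begin{example}\rm
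Take $n=20$ in (\ref{d0}), and add the 40 runs $\pm(y,-y,1)$, where $y$ ranges over the rows of $S$. This gives a design in $\cU(60;2^{39})$. On that set WD is an increasing affine function of the quantity $\Phi$ in (\ref{Phi}) below. Our design has
\[
\Phi=40\phi(-39)+200\phi(-3)\approx109.47 .
\]
By (\ref{oa}), every orthogonal array of this size has
\[
\Phi\ge\frac{60\cdot38}{22}\,\phi(-21)\approx109.89 .
\]
Such arrays exist, since there is a Hadamard matrix of order 60, but none of them is uniform.
\end{example}

\section{Conclusion and discussion}

The connection between WD and $\EF$ proved in \cite{YZZ} does not extend to uniform designs that miss the lower bound. With many factors of both kinds, the follow-up part of its equality condition is necessary for the connection. With somewhat more runs than factors, uniform designs can be far from orthogonal even though orthogonal arrays exist.

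These statements concern exact minimizers. The differences in WD between the competing designs are very small compared with WD itself, so a nearly uniform design may well be orthogonal. If orthogonality matters, it should be imposed as a constraint or used as the first criterion.

We have not made $M_0$ explicit, and Theorem \ref{t3} covers at most one new factor. It would be interesting to find the limit of $\EF/N$ in Theorem \ref{t4}(2), if it exists, as a function of $N/m$.

\section*{Appendix A}

In Lemmas 1 and 2 and the proof of Theorem \ref{t1}, the letters $c,C$ denote positive constants that depend only on $n,n_1$ and, where it occurs, $K$. They may change from line to line.

\begin{lemma}\label{l1}
For every $D\in\cC$ there is a design in $\cC$ with the same $X,Y$ and with $\|X'\|+\|Y'\|\le C$.
\end{lemma}

\pf{Proof} There are boundedly many possible old columns of length $N$. Arrange identical $\ell$-level old columns of $D$ in groups of $\ell$, leaving at most $C$ columns over. In each group, apply the $\ell$ cyclic shifts of the levels to the follow-up parts. This does not change $X$ or $Y$. Every cross pair now coincides in exactly one column of the group, so the group contributes zero to $X'$ and $Y'$. New factors have no cross coincidences. \hfill$\square$

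\begin{lemma}\label{l2}
Suppose that $D\in\cC$ has $\|X'\|+\|Y'\|\le K$ and that $M\ge C$. Among the designs in $\cC$ with the same $X',Y'$, there is one with $\|X\|+\|Y\|\le C$, and there is one with $\|aX+bY\|\le CM^{-1/\nu}$.
\end{lemma}

\pf{Proof} Let $V$ be the space of symmetric $n_1\times n_1$ matrices with zero diagonal and zero row sums. Let $\cP_\ell$ be the set of balanced $\ell$-level columns of length $n_1$. For $w\in\cP_\ell$, let $g(w)\in V$ be its centered coincidence matrix, which is rational and nonzero.

As a representation of the symmetric group, $V$ is the irreducible Specht module of shape $(n_1-2,2)$ \cite{James}. The family $\{g(w):w\in\cP_\ell\}$ is invariant. It therefore spans $V$ and sums to zero, and consequently the differences $g(w)-g(w')$ also span $V$.

\emph{Step 1: a bounded set of columns accounts for $X'$ and $Y'$.} To each old column attach its contribution to $(X',Y')$, together with the unit vector, modulo 6, that records its initial part and number of levels. These labels lie in a fixed finite subset of an abelian group, and their total lies in a finite set depending on $K$.

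For each possible total, the multiplicity vectors that produce it have finitely many minimal elements, by Dickson's lemma. Hence some set of at most $C$ old columns has the same total as all the old columns. Keep these columns unchanged. Among the others, each initial part occurs a multiple of 6 times.

\emph{Step 2: the other columns can be chosen freely.} Divide the other $\ell$-level old columns into groups of $\ell$ with a common initial part. Call each group, and each new column, a \emph{slot}. In an old slot we may place the $\ell$ cyclic shifts of any $w\in\cP_\ell$. This contributes zero to $X',Y'$, and contributes $\ell g(w)$ to $X$ if $\ell=2$ or to $Y$ if $\ell=3$. In a new slot we may place any $w\in\cP_2$, on the levels 1 and 2, contributing $g(w)$ to $Y$.

For each of these three kinds of slot, fill the slots by running cyclically through all the available $w$. Complete cycles sum to zero. We obtain a design with the required $X',Y'$ whose follow-up deviations $X^0,Y^0$ are bounded. This proves the first assertion.

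\emph{Step 3: approximation.} Each $w$ occupies at least $cM$ of the two-level slots. The same is true for at least one of the two kinds of slot that contribute to $Y$. Choose a basis $e_1,\dots,e_d$ of $V$ whose members are integer combinations of the changes caused by replacing one $w$ by another, for both of these kinds. This is possible because those changes are rational and span $V$. By making replacements we can therefore reach
\[
X=X^0+\sum_l x_le_l,\qquad Y=Y^0+\sum_l y_le_l
\]
for all integers with $|x_l|,|y_l|\le cM$, without changing $X',Y'$.

Write $aX^0+bY^0=\sum_l\xi_le_l$, where the $\xi_l$ are bounded. Let $p/q$ be a convergent of $a/b$. The numbers $xp/q$ with $0\le x<q$ run through all multiples of $1/q$ modulo 1, and $|a/b-p/q|<q^{-2}$. So there are integers with
\[
0\le x_l<q,\qquad |y_l|\le Cq,\qquad |\xi_l+ax_l+by_l|\le 3b/(2q).
\]
Take the largest $q$ for which these ranges lie within $cM$. The next denominator $q^+$ is at least $cM$. By (\ref{baker}),
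\[
cq^{-\nu}\le|qa-pb|<b/q^+ ,
\]
so $q\ge cM^{1/\nu}$. This proves the second assertion. \hfill$\square$

\pf{Proof of Theorem \ref{t1}} Lemmas \ref{l1} and \ref{l2} give a design with $Q\le C$. Thus every $\EF$-optimal design has $\|X+Y\|\le C$ and $\|X'+Y'\|\le C$, which proves (1).

Put $\psi(z)=e^z-1-z$. This function is of order $z^2$ near zero, positive elsewhere, and tends to infinity in both directions. If $U$ has mean zero, then $\langle e^U\rangle=1+\langle\psi(U)\rangle$.

Let $D$ be uniform. Comparison with the design of Lemma \ref{l1} gives $\|aX'+bY'\|\le C$. Suppose in addition that $m_2=0$, or $n=0$, or $D$ is $\EF$-optimal. In the first case $Y'=0$. In the second there are no cross pairs. In the third $\|X'+Y'\|\le C$, and $a\ne b$. So in each case $\|X'\|+\|Y'\|\le C$.

Comparison with the second design of Lemma \ref{l2} now gives $\langle\psi(aX+bY)\rangle\le CM^{-2/\nu}$. Hence $\|aX+bY\|\le CM^{-1/\nu}$.

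Suppose that corresponding entries $x,y$ of $X,Y$ are not both zero. They become integers after multiplication by $6(n_1-1)$, so (\ref{baker}) gives $\max(|x|,|y|)\ge cM^{1/\nu^2}$. The linear forms $ax+by$ and $x+y$ are independent, and the first is bounded here. Therefore $|x+y|\ge cM^{1/\nu^2}$ for large $M$. This proves (2). Together with (1), it proves the first statement of (3).

Finally, $X=0$ requires the mean $m_1(n_1/2-1)/(n_1-1)$ of $F$ to be an integer. The numbers $n_1/2-1$ and $n_1-1$ are coprime, so $n_1-1$ must divide $m_1$. \hfill$\square$

\pf{Proof of Theorem \ref{t2}} On cross pairs, $F$ is an integer with mean $q/2$. The cross term of $W$ is therefore minimized when all these values are within $1/2$ of $q/2$. This is compatible with $u=(q,0,0)$: give opposite follow-up signs to the two columns of each pair. It remains to show that the stated $(u,v)$ is the only minimizer of the follow-up term, up to numbering.

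That term is $4\sum_\tau e^{z_\tau}$, where $z_\tau=au_\tau+bv_\tau$ has a fixed mean $\bar z$. Put $\delta=qa-pb$, so that $|\delta|<0.007$. The stated choice gives
\[
\sum_\tau\psi(z_\tau-\bar z)\le\tfrac13e^{|\delta|}\delta^2 .
\]
We claim that every other choice has $\max z_\tau-\min z_\tau\ge2|\delta|$. Then some $|z_\tau-\bar z|$ is at least $|\delta|$, and the sum is at least $\frac12e^{-|\delta|}\delta^2$, which is larger.

By the best approximation property of convergents \cite{Khin}, $|xa-yb|\ge|\delta|$ for all integers $(x,y)\ne(0,0)$ with $|x|\le q$. This proves the claim when the three $z_\tau$ are distinct.

Otherwise, by irrationality and after renumbering,
\[
u=(u_0+x,u_0,u_0),\qquad v=(v_0-y,v_0,v_0),
\]
where $|x|\le q$ and $(x,y)\equiv(q,p)\pmod 3$. Let $p'/q'$ be the preceding convergent. Its error $\delta'=q'a-p'b$ has the opposite sign to $\delta$, and $|\delta'|>|\delta|$. Consecutive convergents form a basis of $\mathbb Z^2$, so
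\[
(x,y)=\kappa(q,p)+\mu(q',p'),\qquad \kappa\equiv1,\quad \mu\equiv0\pmod3 .
\]
If $\kappa\mu>0$, then $|x|>q$, which is impossible. If $\mu=0$, then $\kappa=1$, which is the stated choice. If $\kappa\mu<0$, then $|z_1-z_2|=|\kappa\delta+\mu\delta'|\ge4|\delta|$. This proves the claim.

For $q\ge22$ we have $p-q\ge2$. Moving one new column from split 2 to split 1 then decreases $\sum_\tau(u_\tau+v_\tau)^2$ and leaves the cross pairs unchanged. Hence it decreases $Q$. \hfill$\square$

\vspace{4mm}
For the remaining proofs, let $A$ be the $N\times m$ matrix of the two-level factors, with $m$ odd. Put
\[
\Sigma=AA^T=(s_{ij}),\qquad t=N-m,\qquad \beta=a/2 .
\]
Every $s_{ij}$ is odd, and $e^{aF_{ij}}$ is proportional to $e^{\beta s_{ij}}$. Two balanced columns with inner product $g$ have $f_{NOD}=g^2/4$. Hence
\begin{equation}\label{gram}
\sum_{\text{two-level pairs}}f_{NOD}=\tfrac18\|A^TA-NI\|^2=\tfrac18\Big(\sum_{i\ne j}s_{ij}^2-Nmt\Big).
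\end{equation}
Write $\|B\|_1=\sum_{i,j}|B_{ij}|$ and $B\bullet\Pi=\sum_{i,j}B_{ij}\Pi_{ij}$.

\begin{lemma}\label{l3}
Let $m<N\le2m$, and fix $\lambda,C>0$. Suppose that numbers $\phi_{ij}\ge\max(0,\lambda|s_{ij}|-C)$, $i\ne j$, have sum $\Phi=O(N^2)$. Write $\Sigma=mI+B+R$, where $B$ contains the off-diagonal entries of absolute value at least $N^{1/3}$ and $R$ contains the other off-diagonal entries. Let $\Pi$ be an orthogonal projection of rank $t$ with $\Sigma\Pi=0$. Then
\[
\|B\|_1\le\Phi/\lambda+O(N^{5/3}),\qquad \|R\|^2=O(N^{7/3}),\qquad -B\bullet\Pi=mt+O(N^{5/3}).
\]
\end{lemma}

\pf{Proof} The hypothesis gives $\sum_{i\ne j}|s_{ij}|=O(N^2)$. Thus $B$ has $O(N^{5/3})$ nonzero entries, and summing the hypothesis over them gives the first estimate. Also $\|R\|^2\le N^{1/3}\sum_{i\neq j}|s_{ij}|$, which gives the second. For the third, use
\[
0=\Sigma\bullet\Pi=mt+B\bullet\Pi+R\bullet\Pi
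\]
and $|R\bullet\Pi|\le\|R\|\sqrt t$. \hfill$\square$

\vspace{2mm}
Such a projection $\Pi$ always exists, since $\Sigma$ has rank at most $m$.

\pf{Proof of Theorem \ref{t3}} (1) Put $\rho=1$ if $r=0$ and $\rho=23/27$ if $r=1$, and let $\lambda=\rho\sinh\beta$. Consider the ordered pairs of distinct runs that are not both initial. For such a pair define
\[
\phi_{ij}=\begin{cases}
e^{\beta s_{ij}}-e^{-\beta}-\lambda(s_{ij}+1),&\text{if $r=1$ and the new factor agrees},\\
\rho e^{\beta s_{ij}}-\rho\cosh\beta-\lambda s_{ij},&\text{otherwise}.
\end{cases}
\]
Both expressions are convex in $s_{ij}$. The second vanishes at $\pm1$. The first vanishes at $-1$, equals $2(1-\rho)\sinh\beta$ at $1$, and equals $2(\rho-5/6)\sinh\beta$ at $-3$. Since $5/6\le\rho\le1$, both are nonnegative at all odd integers. Both are also at least $\lambda|s_{ij}|-C$ for an absolute constant $C$. For two initial runs, $|s_{ij}|\le3$, and we put $\phi_{ij}=0$.

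The sum of the $s_{ij}$ over the pairs considered is constant on $\cC$, because $d_0$ and $d_1$ are U-type. So is the number of pairs that agree in the new factor. By (\ref{wd}), a uniform design therefore minimizes $\Phi=\sum\phi_{ij}$.

Consider the follow-up runs $\pm(y,-y,1)$, where $y$ ranges over the rows of $S$. If $r=1$, give the new factor level 1 on the runs with sign $+$ and level 2 on the others. Cross pairs have $s_{ij}=\pm1$. Follow-up pairs of the same sign have $s_{ij}=-1$. Those of opposite signs have $s_{ij}=1$, except for the $2n$ ordered mirror-image pairs, which have $s_{ij}=-m$. Only these last pairs contribute to $\Phi$, each at most $\lambda m$. Hence every uniform design has $\Phi\le2n\lambda m$.

Apply Lemma \ref{l3} to a uniform design, with $t=n+1$. It gives
\begin{equation}\label{two}
\|B\|_1\le2nm+O(n^{5/3}),\qquad -B\bullet\Pi=nm+O(n^{5/3}).
\end{equation}
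As $\phi_{ij}$ grows exponentially for positive $s_{ij}$, the positive off-diagonal entries of $\Sigma$ are $O(\log n)$. So all entries of $B$ are nonpositive for large $n$. Since $\Pi$ is a projection,
\begin{equation}\label{proj}
\sum_{j\ne i}\Pi_{ij}^2=\Pi_{ii}(1-\Pi_{ii})\le\tfrac14 .
\end{equation}
In particular $|\Pi_{ij}|\le1/2$ for $i\ne j$. Now (\ref{two}) yields
\[
\|B\|_1=2nm+O(n^{5/3}),\qquad \sum_{i\ne j}|B_{ij}|\big(\tfrac12-\Pi_{ij}\big)=O(n^{5/3}),
\]
where every term of the last sum is nonnegative.

Let $\eta=n^{-1/6}$, and let $\cM$ be the set of ordered pairs $i\ne j$ with $\Pi_{ij}\ge\frac12-\eta$. The entries of $B$ outside $\cM$ have total absolute value $O(n^{11/6})$. For large $n$, (\ref{proj}) shows that each row contains at most one member of $\cM$, and that such a row has $\Pi_{ii}\ge\frac12-\sqrt\eta$. The trace of $\Pi$ is $n+1$, so $|\cM|\le(2+o(1))n$.

On the other hand, $\sum_{\cM}|B_{ij}|=(2+o(1))nm$ and each term is at most $m$. Therefore $|\cM|=(2+o(1))n$, and all but $o(n)$ of its members have $s_{ij}=-(1-o(1))m$. These are the asserted disjoint pairs.

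They give $\sum_{i\ne j}s_{ij}^2\ge(2-o(1))nm^2$. Conversely, this sum is at most $m\|B\|_1+\|R\|^2=(2+o(1))nm^2$. It is thus $(8+o(1))n^3$, while $Nmt=(6+o(1))n^3$. By (\ref{gram}), the two-level pairs have total $f_{NOD}$ equal to $(\frac14+o(1))n^3$.

If $r=1$, let $z$ be the indicator vector of the $n$ runs at level 1. The pairs involving the new factor contribute
\begin{equation}\label{new}
\|A^Tz\|^2\le n\,\lambda_{\max}(\Sigma).
\end{equation}
This is $O(n^{5/2})$, since $\lambda_{\max}(\Sigma)\le\|\Sigma\|=O(n^{3/2})$. Dividing by the $(2+o(1))n^2$ pairs of columns gives $\EF=(1+o(1))n/8$, as claimed.

(2) Any three factors of the 12-run Plackett--Burman design form a full factorial together with a half fraction \cite{LD}. After transposing, permuting and changing signs, we obtain a Hadamard matrix $H_{12}$ whose first column consists of ones and whose first four rows are $(H_4\ H_4\ H_4')$. Here $H_4$ and $H_4'$ are Hadamard matrices. Let the first column of $H_v$ also consist of ones.

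In $H_{12}\otimes H_v$, take the $8v$ columns that arise from the first eight columns of $H_{12}$. Delete the two that are constant on the first $n=4v$ rows; one of these is the all-ones column. Add the Kronecker product of the ninth column of $H_{12}$ with a nonconstant column of $H_v$.

The resulting $2n-1$ columns are balanced and mutually orthogonal. Their first $n$ rows have the form (\ref{d0}), with $S$ obtained from $H_4\otimes H_v$. The other $2n$ rows therefore form a U-type design. This gives $\EF=0$ when $r=0$. For $r=1$, add any balanced $d_2$. Here $\lambda_{\max}(\Sigma)=3n$, so (\ref{new}) gives $\EF\le3n^2/\binom{2n}2\le2$. \hfill$\square$

\pf{Proof of Theorem \ref{t4}} On $\cU(N;2^m)$ we have $\sum_{i\ne j}s_{ij}=-Nm$. So WD is an increasing affine function of
\begin{equation}\label{Phi}
\Phi=\sum_{i\ne j}\phi(s_{ij}),\qquad \phi(s)=e^{\beta s}-\cosh\beta-s\sinh\beta .
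\end{equation}
Note that $\phi(\pm1)=0$ and, for positive integers $u$,
\begin{equation}\label{val}
\phi(1-2u)=2u\sinh\beta-e^\beta(1-e^{-2\beta u}).
\end{equation}

\emph{A competing design.} Let $K$ be the largest power of two not exceeding $\min(h/2,2h-N)$, and put $u=h/K$. In both parts of the theorem $K\ge2$. Start from the saturated array $((-1)^{x\cdot y})$, with rows $x\in\mathbb F_2^j$ and columns $y\ne0$. Let $L$ be a subspace of size $K$.

The rows in $L$ are balanced in every column except the $u-1$ columns of $L^\perp\setminus\{0\}$, where they equal 1. Change the signs in these columns for half of the rows in $L$. Add $(N-K)/2\le h-K$ rows from outside $L$, together with their negatives. The result is a U-type design with $N$ runs.

A row outside $L$ sums to $-1$ over $L^\perp\setminus\{0\}$. Hence all inner products are $\pm1$, with two exceptions. The $N-K$ ordered mirror-image pairs have inner product $1-h$. The $K^2/2$ ordered pairs from different halves of $L$ have inner product $1-2u$. By (\ref{val}), every uniform design satisfies
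\begin{equation}\label{comp}
\Phi\le Nh\sinh\beta-\tfrac12K^2e^\beta(1-e^{-2\beta u}).
\end{equation}

(1) For an orthogonal array, $\Sigma^2=N\Sigma$. Thus $NI-\Sigma$ is positive semidefinite with diagonal $t$, so $|s_{ij}|\le t$ for $i\ne j$. The diagonal of $\Sigma^2$ gives
\[
\sum_{j\ne i}(s_{ij}^2-1)=mt-(N-1)=(m-1)(t-1).
\]
For $t>1$, the function $\phi(s)-\phi(-t)(s^2-1)/(t^2-1)$ vanishes at $-t,-1,1$ and has positive third derivative. It therefore has the sign of $(s+t)(s^2-1)$, and is nonnegative at odd $s\ge-t$. Summing over all pairs,
\begin{equation}\label{oa}
\Phi\ge\frac{N(m-1)}{t+1}\,\phi(-t).
\end{equation}
This holds for every orthogonal array with $m$ odd and $t>1$.

Now use $\phi(-t)>(t+1)\sinh\beta-e^\beta$ and $\sinh\beta=e^\beta/12$. The right side of (\ref{oa}) exceeds that of (\ref{comp}) provided that
\[
\frac{K^2}2\Big(1-\Big(\frac56\Big)^u\Big)>\frac N6+h+\frac{h^2}{N-h+2}.
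\]
If $N\le3h/2$, then $u=2$. The left side is $11h^2/288$ and the right side is at most $5h/4+h^2/34$, which is smaller for $h\ge256$. If $N>3h/2$, then $u\ge4$ and $K>4\sqrt h$. The left side then exceeds $4h$, and the right side is at most $10h/3$. This proves (1).

(2) Here $K\ge\varepsilon h/2$. By (\ref{comp}) and Lemma \ref{l3} with $\lambda=\sinh\beta$, there is $\gamma>0$, depending on $\varepsilon$, such that every large uniform design has
\[
\|B\|_1\le Nm-\gamma N^2 .
\]
Suppose that the assertion fails. Then $\EF=o(N)$ along a sequence of uniform designs, and (\ref{gram}) gives
\[
\|\Sigma-N(I-\Pi)\|^2=\|A^TA-NI\|^2=o(N^3).
\]
In particular $\|B\|\le\|\Sigma\|=O(N^{3/2})$. The diagonal entries give $\sum_i(\Pi_{ii}-t/N)^2=o(N)$.

Fix $\eta>0$. Only $o(N)$ indices have $\Pi_{ii}>t/N+\eta$. The entries of $\Pi$ in their rows and columns have sum of squares $o(N)$. By the Cauchy--Schwarz inequality, they contribute $o(N^2)$ to $B\bullet\Pi$. Every other entry satisfies $|\Pi_{ij}|\le(\Pi_{ii}\Pi_{jj})^{1/2}\le t/N+\eta$. Lemma \ref{l3} now gives
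\[
mt\le\Big(\frac tN+\eta\Big)(Nm-\gamma N^2)+o(N^2)\le mt-\gamma tN+\eta Nm+o(N^2).
\]
Since $t\ge\varepsilon m$, this is impossible when $\eta<\gamma\varepsilon$. \hfill$\square$

\end{document}
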